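\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\agg}{\vartheta}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}

\title{Fair Ambulance Location Over Time\\ with Arbitrary Monotone Aggregation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner stations at most $k$ ambulances in each of $T$ periods. Every stakeholder summarizes her $T$ response times by her own aggregation function, as in the fairness-over-time framework of Lodi, Sankaranarayanan and Wang. We assume that travel times form an integer-valued metric and that the aggregation functions are monotone and efficiently computable. They need not be convex or continuous. Given a target for each stakeholder, our deterministic algorithm either establishes that no schedule meets all targets, or returns a schedule with the same $k$ and $T$ that meets them once response times are divided by an absolute constant. Its running time is polynomial in the size of the network, in $T$, and in the largest travel time. For min--max fairness with convex, homogeneous, normalized aggregation, we obtain a constant-factor approximation whose running time is polynomial even if travel times are written in binary. We also determine the value of repetition. Up to a factor $24$ in distance, $T$ periods reproduce every tail probability of any lottery within a factor $1+k/T$, and the latter factor is optimal for all $k$ and $T$.
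\end{abstract}

\section{Introduction}
A decision that affects many people usually favors some of them. If it is taken again every day, the planner can let the advantage rotate. Whether a given rotation is fair depends on how each person evaluates a mixture of good and bad days. \citet{LSW} model this evaluation by an \emph{aggregation function}, such as an average, a percentile, a worst case, or a combination of these.

\paragraph{Fairness over time}
The generality of that model comes at a computational cost. The natural formulation has one interchangeable block of variables per period. The reformulation of \citet{LSW} removes this symmetry, but it has one variable per feasible decision and is in general nonconvex. It comes with no polynomial running-time guarantee. Their bound on the number of periods needed for approximate fairness involves a Lipschitz constant that depends on the instance.

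\paragraph{Ambulance location}
We study the application that motivates the framework: placing a fleet of vehicles in a city, period after period. For this problem we show that monotonicity of the aggregation functions is enough for a constant-factor guarantee. The constant does not depend on the functions, and it requires neither an additional vehicle nor an additional period.

\paragraph{Contributions}
Throughout, travel times form a metric with integer values at most $\Delta$. We answer three questions.
\begin{enumerate}
\item \emph{Can fair schedules be computed for general aggregation?} Let every stakeholder have her own monotone, efficiently computable aggregation function and her own target. If the targets are jointly attainable, we find a schedule that attains them after response times are divided by $C=10^5$ (Theorem~\ref{thm:main}). The running time is polynomial in the size of the network, $T$ and $\Delta$. This is our main result. For min--max fairness with normalized convex aggregation, $\Delta$ can be replaced by $\log\Delta$ (Corollary~\ref{cor:minmax}).
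\item \emph{Can symmetry be removed without column generation?} Up to a factor $24$ in every order statistic of every stakeholder's response times, a schedule is described by how often it uses each base (Theorem~\ref{thm:round}).
\item \emph{How many periods are needed?} Any lottery can be replaced by $T$ periods, if distances are inflated by $24$ and tail probabilities by $1+k/T$. The second factor is exactly optimal (Theorem~\ref{thm:horizon}). In particular, $k$ periods match a schedule of any length within a factor $48$, simultaneously for all monotone, homogeneous, convex aggregation functions.
\end{enumerate}

\paragraph{Literature Review}
\citet{LOPS} study fair ambulance allocation over time with averaged benefits, using integer programming and column generation. \citet{LSW} introduce general aggregation functions and ask what can be gained from special structure in the feasible set.

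The closest approximation results are those of \citet{HLPST} on lotteries over $k$ facilities. They satisfy one chance constraint per client with a factor $9$ in distance, approximate targets on expected distances through $k$-median, and study the conversion of a lottery into a single decision. Their constants are much better than ours. These requirements, however, are linear in the lottery. We treat arbitrary monotone requirements at a prescribed horizon, for which we know of no earlier constant-factor guarantee.

Our reformulation is a fault-tolerant location problem. \citet{HHLLS} give a constant factor when each client pays the sum of the distances to a prescribed number of nearest facilities. \citet{BSS} extend this to nonincreasing ordered weights, and \citet{Deng} studies a center problem in which the cost of a client is a norm of her connection distances.

Several of our tools are borrowed. Laminar families of enlarged balls appear in \citet{HHLLS}, and rounding guided by a laminar family in \citet{BSSw}. Our rotation is the systematic sampling of \citet{Madow}. The factor $1+k/T$ comes from a calculation familiar from Jefferson's apportionment method \citep{BY}. Charging a solution to disjoint balls is the classical argument for center problems \citep{HS,Plesnik}. Passing a precision parameter down a recursion, so that only a few calls are expensive, resembles an idea of \citet{Parys} for parity games.

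\paragraph{Paper Organization}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:count} presents the counting reformulation and the bound on the horizon. Section~\ref{sec:solve} gives the algorithm, and Section~\ref{sec:disc} discusses its limitations. All proofs are in the appendix.

\section{Motivation \& Problem Setting}\label{sec:setting}
Let $(V,d)$ be a finite metric space with integer distances at most $\Delta$, where $\Delta\ge1$. There are $n$ stakeholders located at points of $V$, possibly several at one point. We write $j$ both for a stakeholder and for her location. A set $F\subseteq V$ of bases and a fleet size $1\le k\le|F|$ are given.

We write $B(v,r)=\{u:d(u,v)\le r\}$ and $B(X,r)=\bigcup_{v\in X}B(v,r)$. A \emph{mass} is a function $y:V\to\R_+$, and $y(X)=\sum_{v\in X}y(v)$.

\begin{definition}[Schedule]
A \emph{decision} is a nonempty set of at most $k$ bases. A \emph{schedule} is a sequence $S_1,\dots,S_T$ of decisions, and a \emph{lottery} is a probability distribution over decisions. The \emph{response times} of stakeholder $j$ under a schedule are $z_j=(d(j,S_1),\dots,d(j,S_T))$.
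\end{definition}

\subsection{Aggregation Functions}
\begin{definition}[Aggregation Function \citep{LSW}]
An \emph{aggregation function} $\agg$ assigns a real number to every finite sequence of nonnegative reals, and is unchanged when the sequence is permuted or repeated. It is \emph{monotone} if it is nondecreasing in each entry, \emph{homogeneous} if $\agg(cz)=c\,\agg(z)$ for $c\ge0$, and \emph{normalized} if $\agg(1)=1$. We call it \emph{convex} if it is monotone, homogeneous, and a convex function on $\R_+^T$ for every $T$.
\end{definition}

Since we aggregate response times, smaller values are better. Monotonicity says that nobody prefers a later ambulance. It holds for the average, minimum, maximum, percentile and threshold exceedance functions, and it is preserved by nonnegative sums, maxima and minima. Convex examples include the power means of order at least one and the conditional value-at-risk.

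\begin{example}
Let $\agg$ be the median plus the maximum. The sequences $(6,6,6)$ and $(1,1,11)$ both have value $12$, while their concatenation has value $17$. Thus a mixture of two acceptable schedules can be unacceptable, and the requirement cannot be expressed by linear constraints on a lottery.
\end{example}

Given monotone aggregation functions $\agg_j$ and rational targets $\tau_j$, the \emph{fair location problem} is to find a schedule with
\begin{equation}\label{eq:FOT}
\agg_j(z_j)\le\tau_j\qquad\forall\, j\in[n].
\end{equation}
In algorithmic statements, each $\agg_j$ maps rational vectors to rational numbers and is computable in polynomial time. Polynomial dependence on the encoding of these functions and of the targets is understood.

\begin{remark}[Choice of objective]\label{rem:hard}
\citet{LSW} minimize an unfairness function that vanishes exactly when all aggregated values agree. This objective has no finite approximation ratio unless $\mathrm P=\mathrm{NP}$, even for $T=1$ and $\Delta=3$. Indeed, take a set cover instance with nonempty sets. Put each set (a base) at distance $1$ from its elements (stakeholders) and at distance $3$ from the other elements, and let all remaining distances be $2$. Response times agree exactly when the chosen sets form a cover. We therefore work with targets, which include min--max fairness. The same standard reduction shows that a factor below $3$ is NP-hard to achieve for \eqref{eq:FOT}.
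\end{remark}

\section{The counting reformulation}\label{sec:count}
Let $y(f)$ be the number of periods in which base $f$ is used, and let $\rho_j^t(y)=\min\{r:y(B(j,r))\ge t\}$. The $t$-th smallest response time of $j$ is at least $\rho_j^t(y)$. Hence every solution of \eqref{eq:FOT} yields a solution of
\begin{equation}\label{eq:count}
y\in\Z_+^F,\qquad T\le y(F)\le kT,\qquad
\agg_j\bigl(\rho_j^1(y),\dots,\rho_j^T(y)\bigr)\le\tau_j\quad\forall\, j\in[n].
\end{equation}
This formulation has $|F|$ variables and no symmetry among periods. It is optimistic, since it assumes that the vehicles near any one stakeholder are on duty in different periods.

\subsection{From counts to schedules}
The optimism costs only a constant. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{lemma}[Nested clusters]\label{lem:nest}
Let $y$ be a mass and let $r_0,\dots,r_D\ge0$ satisfy $r_{l+1}\ge6r_l$. One can compute in polynomial time a laminar family $\calL$ such that, for all $v$ and $l$, some $L\in\calL$ has $L\subseteq B(v,4r_l)$ and $y(L)\ge y(B(v,r_l))$.
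\end{lemma}

\begin{lemma}[Rotation]\label{lem:rot}
Let $\calL$ be laminar and let $x$ be a mass with $x(V)<kT+1$. There are sets $S_1,\dots,S_T\subseteq\supp x$ of size at most $k$ such that each $L\in\calL$ meets at least $\min\{T,\lfloor x(L)\rfloor\}$ of them.
\end{lemma}

\begin{theorem}\label{thm:round}
Let $y$ be a rational mass supported on $F$ with $y(F)<kT+1$. In time polynomial in the input size and $T$, one can compute a schedule such that
\[
\bigl|\{t:d(v,S_t)\le24r\}\bigr|\ \ge\ \min\{T,\lfloor y(B(v,r))\rfloor\}\qquad\forall\, v\in V,\ r\ge0.
\]
In particular, a solution of \eqref{eq:count} yields a schedule with $\agg_j(z_j/24)\le\tau_j$ for all $j$.
\end{theorem}
The three statements are proved in Appendix~\ref{app:round}. The schedule depends only on $y$ and the metric, so the same rounding serves all monotone aggregation functions.

\subsection{The number of periods}
A lottery represents what is possible with an unlimited horizon. The next theorem compares it with $T$ periods.

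\begin{theorem}\label{thm:horizon}
Let $k,T\ge1$.
\begin{enumerate}
\item For every lottery there is a schedule of length $T$ such that, with $S$ drawn from the lottery,
\[
\frac1T\bigl|\{t:d(v,S_t)>24r\}\bigr|\ \le\ \Bigl(1+\frac kT\Bigr)\Pr[d(v,S)>r]\qquad\forall\, v\in V,\ r\ge0.
\]
\item The factor $1+k/T$ cannot be decreased, even if $24$ is replaced by any other constant.
\item For every schedule of any length, with response times $z_j'$, there is a schedule of length $T$ with $\agg(z_j)\le24(1+k/T)\,\agg(z_j')$ for all $j$ and all convex aggregation functions $\agg$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:horizon}.

\section{Solving the counting relaxation}\label{sec:solve}
Formulation \eqref{eq:count} is compact but nonconvex. We relax integrality, round the radii, and solve an abstract version of it. Set
\[
R_0=0,\qquad R_l=100^{\,l-1}\quad(l\ge1),
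\]
and let $D$ be the least index with $R_D\ge\Delta$. Fix rationals $0<\gamma\le M$.

\begin{definition}[Covering instance]
An \emph{instance of level $l$} consists of a set $Z$ of at most $n$ clients located in $V$, and an upward closed set $U_j\subseteq\R_+^{l+1}$ for each $j\in Z$, given by a membership oracle. We require that $(M,0,\dots,0)\in U_j$, and that $\beta_0\ge\gamma$ for all $(\beta_0,\dots,\beta_l)\in U_j$. A mass $y$ \emph{satisfies} $j$ if $(y(B(j,R_i)))_{i=0}^l\in U_j$. It \emph{serves} $j$ if $(y(B(j,100R_i)))_{i=0}^l\in U_j$.
\end{definition}

\begin{theorem}\label{thm:cover}
Given an instance of level $D$ and a rational $\varepsilon\in(0,1]$, one can compute a mass $x$ that serves all clients and has $x(V)\le(1+\varepsilon)\,y(V)$ for every mass $y$ that satisfies all clients. The running time and the number of oracle queries are polynomial in the input size, $\Delta$ and $1/\varepsilon$.
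\end{theorem}

The polynomial dependence on $1/\varepsilon$ is what preserves the fleet size. We will take $\varepsilon=1/(4kT)$, so that the excess mass disappears in Lemma~\ref{lem:rot}.

\subsection{The algorithm}
To \emph{promise} $m$ to client $j$ means to replace $U_j$ by $\{\beta\in\R_+^{l}:(\beta,m)\in U_j\}$. Making a promise to every client produces an instance of level $l-1$. A large promise reduces the demand at small radii, but must later be honored. For an isolated group of clients, bisection finds the promise at which the two effects balance.

Two difficulties remain. First, a full-precision bisection for every neighborhood at every level would take superpolynomial time. We make early tests at low precision, and stop testing a neighborhood once a nearby one is known to need more mass. Second, neighborhoods overlap, and solving them together may use much more mass than the separate tests suggested. We keep the solutions found in the tests as patches. Wherever the joint solution is too heavy, its weight proves that the patch is affordable.

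Let $\eta_0=2^D$, $\omega=1+\varepsilon/(2\eta_0)$ and $\mu(t)=\gamma\omega^t$. Let $\Lambda$ be the least power of two with $\Lambda\ge\eta_0$ and $\mu(\Lambda)\ge nM$. The procedure \textsc{Cover} takes an instance of level $l$ and a \emph{precision} $\eta$, which is a power of two with $2^l\le\eta\le\Lambda$. The initial call has level $D$ and precision $\eta_0$.

At level $0$, find for each client the least multiple $t_j\ge0$ of $\eta$ with $\mu(t_j)\in U_j$. Put at each point the largest $\mu(t_j)$ among the clients located there, or zero if there are none.

At level $l\ge1$, write $R=R_l$. The \emph{zone} of a client $v$ is the set of clients in $B(v,14R)$. The procedure has four steps.

\paragraph{Step 1: Test}
Each client $v$ keeps an integer $u_v$ and a \emph{patch} $\pi_v$, which is a mass on $B(v,15R)$ of total $\mu(u_v)$. Initially all clients are active and $u_v=\Lambda$. The initial patch puts $M$ at each client of the zone and the remainder at $v$. For $I=\Lambda,\Lambda/2,\dots,2\eta$, run the following phase with $w=I/4$. (If $\eta=\Lambda$, there is no phase.)
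\begin{enumerate}
\item Simultaneously deactivate every active $v$ for which some active $v'\in B(v,28R)$ has $u_{v'}\ge u_v+I$.
\item Each remaining active $v$ requests the values $u_v-w$, $u_v-2w$ and $u_v-3w$. For each requested value $t$, make \emph{one} recursive call, on the union of the zones of the clients that requested it, with promise $\mu(t)$ to everyone and precision $w$. Let $x^t$ be the result.
\item A request $t$ of $v$ \emph{succeeds} if $x^t(B(v,15R))\le\mu(t)$. If some request of $v$ succeeds, take the least such $t$ and set $u_v=t$. Let $\pi_v$ be the restriction of $x^t$ to $B(v,15R)$, padded at $v$ to total $\mu(t)$.
\end{enumerate}
At the end, set $b_v=\mu(u_v)$ for every client $v$.

\paragraph{Step 2: Solve jointly}
Promise $m_j=\max\{b_v:v\in Z,\ d(v,j)\le4R\}$ to each $j\in Z$, and recurse on all of $Z$ with precision $\eta$. Let $x'$ be the result.

\paragraph{Step 3: Patch}
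Set $\hat x=x'$. While some client $v$ has $\hat x(B(v,3R))>b_v$, declare $v$ \emph{closed} and set $\hat x$ to zero on $B(v,13R)$. Then let $x=\hat x+\sum_{v\text{ closed}}\pi_v$.

\paragraph{Step 4: Honor the promises}
For each client $v$ in turn, if $x(B(v,90R))<b_v$, add the difference to $x(v)$. Return $x$.

The analysis, which proves Theorem~\ref{thm:cover}, is in Appendix~\ref{app:cover}.

\subsection{Guarantees for fairness over time}
We can now state the main result. Let $C=10^5$.

\begin{theorem}\label{thm:main}
Let $\agg_1,\dots,\agg_n$ be arbitrary monotone aggregation functions. There is a deterministic algorithm that either correctly reports that \eqref{eq:FOT} is infeasible, or returns a schedule of $T$ periods, with at most $k$ vehicles in each, such that
\[
\agg_j(z_j/C)\le\tau_j\qquad\forall\, j\in[n].
\]
Its running time is polynomial in $n$, $|V|$, $T$ and $\Delta$.
\end{theorem}
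The proof is given in Appendix~\ref{app:main}. Any conjunction or disjunction of monotone requirements is a single target for a monotone $\{0,1\}$-valued aggregation function. In particular, one can add the efficiency requirement that the worst response time in every period be at most a given bound, and it is met up to the same factor.

\begin{corollary}[Min--max fairness]\label{cor:minmax}
Consider minimizing $\max_j\agg_j(z_j)$ over schedules.
\begin{enumerate}
\item If every $\agg_j$ is monotone and homogeneous, a $2C$-approximation can be computed in time polynomial in $n$, $|V|$, $T$ and $\Delta$.
\item Let $W\ge T$ be an integer. Suppose that every $\agg_j$ is either normalized and convex, or a weighted average of the sorted response times in which each nonzero weight is at least $1/W$. Then a $4C$-approximation can be computed in time polynomial in $n$, $|V|$, $W$ and $\log\Delta$.
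\end{enumerate}
\end{corollary}

With additional vehicles, we can also handle sums over stakeholders.

\begin{corollary}[Additive objectives]\label{cor:sum}
Let the $\agg_j$ be monotone and nonnegative, and let a rational $A>0$ and an integer $1\le e\le|F|-k$ be given. Suppose that some schedule with $k$ vehicles has $\sum_j\agg_j(z_j)\le A$. In time polynomial in $n$, $|V|$, $T$, $\Delta$ and the encoding of $A$, one can find a schedule with $k+e$ vehicles and $\sum_j\agg_j(z_j/C)\le(2+k/e)A$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion}\label{sec:disc}
In metric location with polynomially bounded travel times and horizon, general monotone aggregation admits a constant-factor guarantee, just as the single-period center problem does. Up to a constant in distance, the planner only has to decide how often to use each base. For convex aggregation, the horizon needed to come within a constant of the long-run optimum is governed by the size of the fleet and does not depend on the number of stakeholders.

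\paragraph{Limitations and future work}
The constant $C$ has not been optimized and is far too large for direct use, while the lower bound in Remark~\ref{rem:hard} is only $3$. For arbitrary monotone aggregation, the running time is polynomial in the values of $T$ and $\Delta$ and not in their encoding lengths. We do not know whether the dependence on $\Delta$ can always be made logarithmic.

Our results do not cover nonmonotone functions such as the mean absolute deviation on its own, asymmetric travel times, or limits on relocations between periods. The efficiency constraints we handle are the fleet size and the worst response time in each period. A bound on the total response time in each period would be a natural next case.

\newpage
\appendix
\noindent{\LARGE\bf Appendix}

\section{Proofs in Section~\ref{sec:count}}
\subsection{Proofs of Lemma~\ref{lem:nest}, Lemma~\ref{lem:rot} and Theorem~\ref{thm:round}}\label{app:round}
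\begin{proof}[Proof of Lemma~\ref{lem:nest}]
We add sets level by level. After level $l$, the family will be laminar and its members will have diameter at most $3r_l$.

At level $l$, write $r=r_l$. All old members have diameter at most $r/2$. Scan the points $v$ in nonincreasing order of $y(B(v,r))$, and keep a point if its distance from every point already kept exceeds $5r/2$. For each kept point $c$, add the set $L_c$ formed by $B(c,r)$ and all old members that meet this ball. Then $L_c\subseteq B(c,3r/2)$, which gives the diameter bound.

The maximal old members, together with the singletons that no old member covers, partition $V$ into blocks of diameter at most $r/2$. The set $L_c$ is the union of the blocks that meet $B(c,r)$. No block meets the balls of two kept points, since these points are more than $5r/2$ apart. So the new sets are disjoint unions of blocks, and the family remains laminar.

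Finally, every $v$ is within $5r/2$ of a kept point $c$ with $y(B(c,r))\ge y(B(v,r))$. The set $L_c$ lies in $B(v,4r)$ and has the required mass.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Order $V$ so that each member of $\calL$ is consecutive. In this order, partition $(0,x(V)]$ into half-open intervals of lengths $x(v)$. Put $v$ in $S_t$ if its interval contains an integer congruent to $t$ modulo $T$. The integers in $(0,x(V)]$ are among $1,\dots,kT$, so $|S_t|\le k$. The intervals of a set $L\in\calL$ form one interval of length $x(L)$. It contains at least $\lfloor x(L)\rfloor$ consecutive integers, and hence at least $\min\{T,\lfloor x(L)\rfloor\}$ distinct residues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Apply Lemma~\ref{lem:nest} with the radii $0,1,6,36,\dots$, stopping at the first one that is at least $\Delta$. For all $v$ and $r\ge0$, we obtain $L\in\calL$ with
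\begin{equation}\label{eq:all}
L\subseteq B(v,24r),\qquad y(L)\ge y(B(v,r)).
\end{equation}
Indeed, use radius $0$ if $r<1$. Otherwise use the least radius that is at least $\min\{r,\Delta\}$, which is at most $6r$. Now apply Lemma~\ref{lem:rot} to $y$, and put an arbitrary base in each empty $S_t$. If $y$ solves \eqref{eq:count}, taking $r=\rho_j^t(y)$ shows that the $t$-th smallest response time of $j$ is at most $24\rho_j^t(y)$. Monotonicity gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}
\begin{proof}
\emph{Part 1.} Let $y(f)=\Pr[f\in S]$, so that $y(V)\le k$. Take a laminar family $\calL$ satisfying \eqref{eq:all}. For $L\in\calL$ define
\[
\delta(L)=\max\{0,1-y(L)\},\qquad g(L)=\max\{0,\,T-\lfloor(T+k)\delta(L)\rfloor\}.
\]
We claim that disjoint sets $L_1,\dots,L_s\in\calL$ with $g(L_i)>0$ satisfy $\sum_ig(L_i)\le kT$. This is clear if $s\le k$. If $s\ge k+1$, then $\sum_i\delta(L_i)\ge s-k$, and
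\[
\sum_ig(L_i)<sT-(T+k)(s-k)+s=kT+1-(k-1)(s-k-1)\le kT+1.
\]
The claim follows because the left side is an integer.

Start with $x=0$ and process $\calL$ in order of increasing cardinality. Whenever $x(L)<g(L)$, add the difference at a base in $L$. Such a base exists, since $g(L)>0$ implies $y(L)>0$. The maximal sets that received an addition are disjoint and contain all of the mass, and each of them ends with $x(L)=g(L)$. By the claim, $x(V)\le kT$.

Lemma~\ref{lem:rot}, with empty periods filled arbitrarily, gives a schedule that misses each $L$ in at most $T-g(L)\le(T+k)\delta(L)$ periods. For the set $L$ in \eqref{eq:all} we have $y(L)\ge\Pr[d(v,S)\le r]$, so $\delta(L)\le\Pr[d(v,S)>r]$. This proves Part 1.

\emph{Part 2.} Take $k+1$ points at mutual distance $1$, each holding a base and a stakeholder. Choose positive integers $a_1,\dots,a_{k+1}$ with sum $T+k$. The lottery uses all bases except the $i$-th with probability $a_i/(T+k)$. Suppose that the inequality holds at $r=0$ with a factor below $1+k/T$. Then base $i$ is omitted in at most $a_i-1$ periods, so there are at most $T-1$ omissions in total. But each of the $T$ periods omits a base.

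\emph{Part 3.} Apply Part 1 to the uniform lottery over the periods of the given schedule, and put $\kappa=1+k/T$. Repeat $z_j$ and $z_j'$ to obtain vectors $a$ and $a'$ of equal length. For $s\ge0$,
\[
\sum_i\Bigl(\frac{a_i}{24\kappa}-s\Bigr)_+
=\int_s^\infty|\{i:a_i>24\kappa r\}|\,dr
\le\kappa\int_s^\infty|\{i:a_i'>\kappa r\}|\,dr
\le\sum_i(a_i'-s)_+ .
\]
For nonnegative vectors, these inequalities say that $a/(24\kappa)$ is weakly submajorized by $a'$. Every symmetric, nondecreasing, convex function preserves this order \citep[Chapters 3 and 4]{MOA}. Homogeneity and invariance under repetition complete the proof.
\end{proof}

\section{Proofs in Section~\ref{sec:solve}}
\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
Promises preserve the conditions on the sets $U_j$. The precisions of recursive calls are powers of two between $\eta/2$ and $\Lambda$, so all calls are admissible. Step 3 terminates because no client is closed twice. The induction uses a local form of optimality.

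\begin{lemma}\label{lem:inv}
The output $x$ of a call with level $l$ and precision $\eta$ has the following properties.
\begin{itemize}
\item[\textup{(S)}] It serves every client of the call.
\item[\textup{(L)}] If $X\subseteq V$ and a mass $y$ satisfies every client of the call in $B(X,100R_l)$, then
\[x(X)\le\omega^\eta\,y(B(X,100R_l)).\]
\end{itemize}
\end{lemma}

\begin{proof}
At level $0$, property (S) is immediate. Every $\beta\in U_j$ is at least $\mu(t_j-\eta)$: this follows from $\beta\ge\gamma$ if $t_j=0$, and from the minimality of $t_j$ otherwise. Hence (L) holds point by point.

Let $l\ge1$, and measure distances in units of $R=R_l$. Then $100R_i\le1$ for $i<l$, so the outputs of the recursive calls satisfy (L) with radius $1$ in place of $100R_{l-1}$.

\emph{Property (S).} Throughout Step 1, the patch $\pi_v$ serves every client in the zone of $v$ under the promise $\mu(u_v)$. For the initial patch this holds because $(M,0,\dots,0)\in U_j$. For later patches it holds by induction, since $B(j,1)\subseteq B(v,15)$ for $j$ in the zone.

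If $j$ is in the zone of a closed $v$, then $x\ge\pi_v$, and the whole mass $b_v$ of $\pi_v$ lies in $B(j,29)$. So $x$ serves $j$. Otherwise, Step 3 erases nothing in $B(j,1)$, so $x\ge x'$ on that ball. Step 4 ensures $x(B(j,94))\ge m_j$, and again $x$ serves $j$.

\emph{Lower bounds.} Call a number $m$ \emph{$p$-forced at $(v,r)$} if $m\le\omega^p\,y(B(v,r))$ for every $y$ that satisfies all clients of $Z$ in $B(v,r)$. We use the following observation.
\begin{itemize}
\item[$(*)$] Let $\tilde x$ be the output of a recursive call of precision $p$, in which all clients of that call in $B(v,r+1)$ were promised at least $m$. If $\tilde x(B(v,r))>m$, then $m$ is $p$-forced at $(v,r+2)$.
\end{itemize}
To see this, let $y$ satisfy all clients of $Z$ in $B(v,r+2)$. If some client $j\in B(v,r+1)$ has $y(B(j,1))\ge m$, we are done. Otherwise, by upward closure, $y$ satisfies all clients of the recursive instance in $B(v,r+1)$. Then (L) gives $m<\tilde x(B(v,r))\le\omega^p\,y(B(v,r+1))$.

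We claim that at the start of the phase with parameter $I$, the number $\mu(u_v)$ is $I$-forced at $(v,17)$ for every active $v$. For $I=\Lambda$ this holds because $y(v)\ge\gamma$ whenever $y$ satisfies $v$. Consider a client $v$ that stays active in a phase, and let $u$ be the new value of $u_v$. If $u_v$ dropped by $3w$, then $\mu(u)$ is $w$-forced at $(v,17)$. Otherwise the request $u-w$ failed, and $(*)$ shows that $\mu(u)$ is $2w$-forced there. As $2w=I/2$, the claim carries over to the next phase.

After the last phase, $b_v$ is therefore $\eta$-forced at $(v,17)$ for every active $v$. If $v$ was deactivated because of $v'$, then $b_v\le\mu(u_{v'}-I)$ at that time, and $B(v',17)\subseteq B(v,45)$. Hence
\begin{equation}\label{eq:f45}
b_v\text{ is $\eta$-forced at }(v,45)\text{ for every client }v.
\end{equation}
A closed $v$ has $x'(B(v,3))>b_v$, and Step 2 promised at least $b_v$ to all clients in $B(v,4)$. By $(*)$,
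\begin{equation}\label{eq:f5}
b_v\text{ is $\eta$-forced at }(v,5)\text{ for every closed }v.
\end{equation}
Two closed clients are more than $10$ apart. Indeed, the later one is within $3$ of a point that survived the erasure around the earlier one.

\emph{Property (L).} Fix $X$ and $y$ as in (L). We split $x(X)$ into four parts and charge them to pairwise disjoint subsets of $B(X,100)$. Below, $\hat x$ denotes its value at the end of Step 3.

\begin{enumerate}
\item Scan the clients in $X$ that received an addition in Step 4, from last to first. Keep one if it is more than $90$ from all those already kept. Let $P_1$ be the kept set, and let $X_1=X\setminus B(P_1,90)$.

Just after the addition at $v\in P_1$, the ball $B(v,90)$ had mass exactly $b_v$. This amount includes all mass that Step 3 left in the ball, and all additions made in the ball up to that time. Every addition in $X$ is included in this way for some $v\in P_1$. Therefore
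\[
x(X)\le\sum_{v\in P_1}b_v+\sum_{v\text{ closed}}\pi_v(X_1)+\hat x(X_1).
\]
The balls $B(v,45)$ with $v\in P_1$ are disjoint, and $b_v\le\omega^\eta y(B(v,45))$ by \eqref{eq:f45}.

\item Let $P_2$ be the set of closed clients in $B(X_1,15)$. The second sum above is at most $\sum_{v\in P_2}b_v$, and $b_v\le\omega^\eta y(B(v,5))$ by \eqref{eq:f5}. These balls are disjoint. They avoid the balls of item 1, since their centers are more than $75$ from $P_1$.

\item Let $X_2=X_1\cap\supp\hat x$. Its points are more than $90$ from $P_1$ and more than $13$ from $P_2$. So $B(X_2,2)$ avoids all balls used so far.

Let $E$ be the set of clients $j\in B(X_2,1)$ with $y(B(j,1))>m_j$. Let $P_3$ be a maximal subset of $E$ with pairwise distances greater than $2$. For $j\in P_3$, the stopping rule of Step 3 gives
\[
\hat x(B(j,3))\le b_j\le m_j<y(B(j,1)).
\]
The balls $B(j,1)$ with $j\in P_3$ are disjoint and lie in $B(X_2,2)$.

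\item It remains to charge $\hat x(X_3)$, where $X_3=X_2\setminus B(P_3,3)$. By the maximality of $P_3$, no client of $E$ lies in $B(X_3,1)$. Hence $y$ satisfies all clients in $B(X_3,1)$ in the instance of Step 2. By induction,
\[
\hat x(X_3)\le x'(X_3)\le\omega^\eta y(B(X_3,1)).
\]
The set $B(X_3,1)$ lies in $B(X_2,2)$ and avoids the balls of item 3.
\end{enumerate}
Adding the four bounds proves (L).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Lemma~\ref{lem:inv} to the initial call with $X=V$. Since $\omega^{\eta_0}\le\exp(\varepsilon/2)\le1+\varepsilon$, only the running time remains to be bounded.

Fix a client $j$ and a phase of Step 1. All values $u_v$ are multiples of $w$. Two clients whose zones contain $j$ are within $28R$ of each other. If both survive deactivation, their values differ by less than $4w$, hence by at most $3w$. So $j$ takes part in at most six recursive calls in the phase.

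Let $N_l(\eta)$ be the largest number of calls containing any one client in the recursion tree of a call with level $l$ and precision $\eta$. Then $N_0(\eta)=1$ and
\[
N_l(\eta)\le1+N_{l-1}(\eta)+6\sum_{I=2\eta,4\eta,\dots,\Lambda}N_{l-1}(I/4).
\]
Since $\sum_I4/I\le4/\eta$, induction gives $N_l(\eta)\le26^l\Lambda/\eta$.

From $\omega^{\eta_0}\ge1+\varepsilon/2$ we get $\Lambda/\eta_0=O(\varepsilon^{-1}\log(2nM/\gamma))$. Also $D\le2+\log_{100}\Delta$. Every call contains a client, so the total number of calls is
\[
O\bigl(n\,\Delta^{0.71}\,\varepsilon^{-1}\log(2nM/\gamma)\bigr).
\]
Each call makes polynomially many arithmetic operations and oracle queries of its own. All masses are obtained by additions and subtractions from the rationals $\mu(t)$, with $t$ an integer and $|t|\le\Lambda$. Since $\Lambda$ is polynomially bounded, these rationals have polynomial bit length and a common denominator of polynomial bit length.
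\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For $\beta\in\R_+^{D+1}$ and $t\in[T]$, let $\ell_t(\beta)$ be the least $l$ with $\beta_l\ge t$, or $D$ if there is none. Define
\[
\sigma_j(\beta)=\Bigl(\max\bigl\{d(j,F),\,R_{\ell_t(\beta)}/100\bigr\}\Bigr)_{t=1}^T,
\qquad
U_j=\{\beta:\beta_0\ge\gamma,\ \agg_j(\sigma_j(\beta))\le\tau_j\},
\]
with $\gamma=1/(2n)$ and $M=T$. The sets $U_j$ are upward closed by monotonicity. If $(T,0,\dots,0)\notin U_j$, then $j$ misses her target even when her nearest base is always used, and we report infeasibility. Otherwise, apply Theorem~\ref{thm:cover} with $\varepsilon=1/(4kT)$ to obtain $x$.

Suppose that some schedule satisfies \eqref{eq:FOT}. Let $y$ be its vector of counts, plus a mass $\gamma$ for each stakeholder at her location. Let $r$ be the $t$-th smallest response time of $j$, and let $l$ be the least index with $R_l\ge r$. Then $y(B(j,R_l))\ge t$. Moreover $d(j,F)\le r$, and $R_l/100\le r$ because $r$ is an integer. So for $\beta=(y(B(j,R_i)))_{i=0}^D$, the vector $\sigma_j(\beta)$ is entrywise at most the sorted response times of $j$. Thus $y$ satisfies all clients, and
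\[
x(V)\le\Bigl(1+\frac1{4kT}\Bigr)\Bigl(kT+\frac12\Bigr)<kT+1.
\]
We may therefore report infeasibility if $x(V)\ge kT+1$.

Otherwise, apply Lemma~\ref{lem:nest} to $x$ with $r_l=100R_l$, and then Lemma~\ref{lem:rot}. Move every selected point to a nearest base, and put an arbitrary base in each empty period. A point $v$ is moved to a base whose distance from $j$ is at most
\[
d(j,v)+d(v,F)\le2d(j,v)+d(j,F).
\]
Fix $j$ and let $\beta=(x(B(j,100R_i)))_{i=0}^D\in U_j$. Fix $t$ and put $l=\ell_t(\beta)$. If $\beta_l\ge t$, then at least $t$ periods had a selected point in $B(j,400R_l)$. The $t$-th smallest response time of $j$ is then at most
\[
800R_l+d(j,F)\le80001\,\sigma_j(\beta)_t .
\]
If $\beta_l<t$, then $l=D$, and this response time is at most $\Delta\le100\,\sigma_j(\beta)_t$. By symmetry and monotonicity, $\agg_j(z_j/C)\le\agg_j(\sigma_j(\beta))\le\tau_j$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:minmax} and~\ref{cor:sum}}\label{app:cor}
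\begin{proof}[Proof of Corollary~\ref{cor:minmax}]
\emph{Part 1.} Monotone homogeneous functions are nonnegative. Since the $\agg_j$ are computable in polynomial time, a positive optimum lies in $[2^{-p},2^p]$ for a polynomially bounded integer $p$. Run Theorem~\ref{thm:main} with a common target $\tau$, for $\tau=0$ and for each power of two in this range. Return the best schedule found. One of these targets lies between the optimum and twice the optimum, and its run returns a schedule of value at most $C\tau$.

\emph{Part 2.} Both kinds of functions have the following properties, where operations on $z$ are entrywise and $c>0$:
\begin{enumerate}
\item[(a)] $\agg(z+c)\le\agg(z)+c$;
\item[(b)] if $\agg(\min\{z,Wc\})<c$, then $\agg(z)=\agg(\min\{z,Wc\})$;
\item[(c)] on vectors of response times, every positive value lies in $[1/W,\Delta]$.
\end{enumerate}
A normalized convex function is subadditive and lies between the average and the maximum, which gives all three properties. For a weighted average, (a) and (c) are immediate. In (b), no sorted entry with positive weight can have been truncated.

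For $\tau>0$, consider the integer metric $d'=\min\{\lceil d/\tau\rceil,\,3CW\}$. Run Theorem~\ref{thm:main} on $d'$ with all targets equal to $2$. If the original optimum is at most $\tau$, these targets are attainable by (a). The response times $z_j$ of the returned schedule, measured in $d$, then satisfy $\agg_j(\min\{z_j/\tau,3CW\})\le2C$. By (b) with $c=3C$, we get $\agg_j(z_j)\le2C\tau$.

Try all powers of two between $1/(8CW)$ and $2\Delta$, and return the best schedule. By (c), this gives ratio $4C$ if the optimum is positive. If the optimum is zero, the smallest $\tau$ gives a value below $1/W$, which must be zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Merge stakeholders at the same point by adding their functions. Repeat the proof of Theorem~\ref{thm:main} with fleet size $k+e$, with $M=eT$, and with
\[
U_j=\{\beta:\beta_0\ge\gamma,\ \agg_j(\sigma_j(\beta))\le\beta_0A/(eT)\}.
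\]
These sets are upward closed. Let $a_j$ be the aggregated value of $j$ in the assumed schedule. Since $a_j\le A$, we have $(M,0,\dots,0)\in U_j$. The counts of that schedule, plus a mass $\gamma+eTa_j/A$ at each $j$, satisfy all clients and have total at most $(k+e)T+1/2$. Hence $x(V)<(k+e)T+1$. The rounded schedule uses at most $k+e$ vehicles in each period, and
\[
\sum_j\agg_j(z_j/C)\le\frac{A}{eT}\sum_jx(j)\le\frac{(k+e)T+1}{eT}\,A\le\Bigl(2+\frac ke\Bigr)A.\qedhere
\]
\end{proof}

\end{document}
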